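# Nominal Coverage Suffices for Robust φ-Divergence Reinforcement Learning: Offline and Hybrid Guarantees with Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust $\varphi$-regularized Markov decision process, data come from a nominal model and policies are evaluated under an adversarial one. Panaganti, Wierman and Mazumdar (2024) gave a model-free offline guarantee that requires the data to cover a whole ball of models, and a hybrid offline–online guarantee for total variation only. This work makes three contributions. First, for every divergence satisfying two growth conditions, we show that offline data need to cover only the nominal model. Second, we obtain hybrid guarantees that are polynomial in the horizon for the same class, when the ratio $B=V_{\max}/\lambda$ of value range to penalty is fixed. This answers a question left open in that paper. Third, we determine the optimal exponents for the $\chi^2$ divergence. With $N$ samples, the exponent of $1/N$ is $\min\{1/2,2/B\}$ for finite horizons, and $1/\max\{2,B-1\}$ uniformly over discount factors. The main tool is a horizon-free moment bound on the adversary's trajectory likelihood ratio.

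**Keywords:** Robust reinforcement learning, hybrid reinforcement learning, general function approximation

## 1 Introduction

A robust reinforcement learning (RL) agent is trained on a simulator and must perform well when the transitions are perturbed. In the robust $\varphi$-regularized Markov decision process (RRMDP), an adversary may change each transition law at a price of $\lambda$ times a $\varphi$-divergence (Yang et al., 2023; Zhang et al., 2024). The adversary can thereby steer the agent toward states that the simulator rarely visits.

Panaganti, Wierman and Mazumdar (2024), henceforth PWM, study this problem with general function approximation. Their offline theorem assumes that the data cover every model in a divergence ball. This coverage coefficient can grow polynomially with the number of states even when the nominal model is perfectly covered (Section 4). For total variation (TV) with a fail state, they need only nominal coverage and also give a hybrid algorithm. For other divergences, they report exponential dependence on the horizon and leave the hybrid problem open.

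We ask: *Is nominal coverage enough for general $\varphi$? If so, at what rate can a robust policy be learned?*

Our *first contribution* is an offline guarantee under nominal coverage (Theorem 1). Our *second contribution* is a hybrid guarantee for general $\varphi$ that uses only empirical risk minimization and least squares (Theorem 2). Our *third contribution* is a set of lower bounds (Theorem 3). They show that our $\chi^2$ exponents are optimal, and that a growth condition on $\varphi$ near $1$ is needed. In particular, $\sqrt K$ cumulative suboptimality over $K$ episodes, with polynomial dependence on the horizon $H$, is achievable for $\chi^2$ when $\lambda>H/4$ and impossible when $\lambda<H/4$.

| Result | Data | Divergence | Coverage | Rate |
|---|---|---|---|---|
| PWM, Theorem 1 | offline | general | all policies, ball of models | $C_{\rm rob}N^{-1/2}$ |
| **Theorem 1(b)** | offline | $\chi^2$, KL | all policies, ball of models | $(C_{\rm rob}/N)^{1/2}$ |
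| **Theorem 1(a)** | offline | $\chi^2$, KL | all policies, nominal | $(C/N)^{1/p}$ |
| PWM, Theorem 2 | hybrid | TV with fail state | one policy, nominal | $K^{1/2}$ |
| **Theorem 2** ($\ell=2$) | hybrid | $\chi^2$, KL | one policy, nominal | $K^{1-1/p}$ |

*Table 1: Suboptimality (offline) and cumulative suboptimality (hybrid) with exact function classes. Table 2 lists the exponents $p$; at $\lambda=V_{\max}$ one may take $p=2$ throughout. Our theorems also cover every other divergence satisfying Assumption 1, with $N^{-1/p}$ and $K^{-1/p}$ replaced by their square roots.*

**Related Work.** The two-step robust backup is due to Panaganti et al. (2022) and PWM, and the hybrid scheme to Song et al. (2023). Our contribution is the analysis. The offline results of Blanchet et al. (2023), Zhang et al. (2024) and Tang et al. (2025) require coverage under perturbed models. He et al. (2025) treat tabular online RRMDPs with KL and $\chi^2$ penalties, assuming a bounded ratio of worst-case to nominal visitation probabilities. That ratio can be exponential in $H$ where our bounds are polynomial. Xu et al. (2023) study the equivalent problem of recursive optimized certainty equivalents (OCEs). Their tabular bound multiplies one-step constants along the horizon, which is exponential in $H$ for $\chi^2$ even at $\lambda=H$. Appendix A discusses further work and the origin of our tools.

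**Notation.** We write $x_+=\max\{x,0\}$, $\|f\|_{p,\nu}=(\mathbb E_\nu|f|^p)^{1/p}$, and $V_f(s)=\max_af(s,a)$. The letter $c$ denotes universal constants, and $\widetilde O$ hides logarithms. The value range $V_{\max}$ is $1/(1-\gamma)$ or $H$, and $B=V_{\max}/\lambda$.

## 2 Offline Robust φ-Regularized Reinforcement Learning

**Divergences:** Let $\varphi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\varphi(1)=0$. Nonnegativity is a normalization, since adding a multiple of $t-1$ leaves the divergence $D_\varphi$ unchanged. Put $\varphi^*(x)=\sup_{t\ge0}\{xt-\varphi(t)\}$.

**Assumption 1 (Regular divergence).** $\lim_{t\to\infty}\varphi(t)/t>B$ and $\liminf_{t\to1}\varphi(t)/(t-1)^2>0$.

Let $W\in[1,\infty)$ be the right derivative of $\varphi^*$ at $B$. By convexity, there is $\kappa>0$ with $\varphi(t)\ge\kappa(t-1)^2$ on $[0,W]$. The main examples are:

- $\chi^2$, with $\varphi(t)=(t-1)^2$ and $W=1+B/2$;
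- KL, with $\varphi(t)=t\log t-t+1$ and $W=e^B$.

Every Cressie–Read divergence of order greater than one is also regular, for every $B$.

**Infinite-Horizon RRMDP:** The state space is countable and the action set is finite. Rewards $r(s,a)\in[0,1]$ are known, the initial law is $d_0$, and the nominal kernel is $P^o$. For a bounded random variable $Y$, define
$$\rho(Y)=\inf\{\mathbb E[wY+\lambda\varphi(w)]:w\ge0,\ \mathbb Ew=1\}.$$
Write $\rho_{s,a}(v)$ when $Y=v(s')$ and $s'\sim P^o_{s,a}$. The robust Bellman operator is
$$(\mathcal Tf)(s,a)=r(s,a)+\gamma\rho_{s,a}(V_f).$$
The robust value $V^\pi$ is the infimum over kernels of the penalized discounted return. The operator $\mathcal T$ is a $\gamma$-contraction with fixed point $Q^*$, and the greedy policy $\pi^*$ is optimal. A deterministic stationary policy satisfies $V^\pi(s)=r(s,\pi(s))+\gamma\rho_{s,\pi(s)}(V^\pi)$ (Iyengar, 2005; Yang et al., 2023). In performance bounds, values are averaged over $d_0$.

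**Offline Data:** We observe $N$ independent triples with $(s,a)\sim\mu$ and $s'\sim P^o_{s,a}$. We write $d_t^\sigma$ for the law of $(s_t,a_t)$ under a policy $\sigma$ and the nominal kernel.

### 2.1 Problem Conceptualization

We use the following form of a classical duality (Ben-Tal and Teboulle, 2007).

**Lemma 1.** *Let Assumption 1 hold, let $Y\in[0,V_{\max}]$, and put $y_\eta=\eta-\lambda\varphi^*((\eta-Y)/\lambda)$. Then $\rho(Y)=\max_{\eta\in[0,V_{\max}]}\mathbb Ey_\eta$. The infimum defining $\rho(Y)$ is attained by a weight $w\in[0,W]$ that is a nonincreasing function of $Y$. For every bounded $Y'$,*
$$\rho(Y')-\rho(Y)\le\mathbb E[w(Y'-Y)].\tag{1}$$

Iterating (1) weights an error at time $t$ by a product of $t$ weights. Bounding each factor separately gives $W^t$. However, the adversary pays for every tilt, and its expected remaining payment cannot exceed the current value. This controls a moment of the product. We call $(p,\Gamma)$ *admissible* if it appears in Table 2 for the divergence and setting at hand.

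| Row | Divergence | Setting | Condition | $\Gamma$ |
|---|---|---|---|---|
| 1 | any regular | both | $p\ge2$, $b:=\kappa(p-1)>B$ | $b/(b-B)$ |
| 2 | $\chi^2$ | both | $p\ge2$, $b:=p+1>B$ | $b/(b-B)$ |
| 3 | KL | both | $p\ge2$, $b:=p-\frac12>B$ | $b/(b-B)$ |
| 4 | $\chi^2$ | finite horizon | $p\ge2$, $p>B/2$ | $e(p+1)/(p-B/2)$ |
| 5 | KL | finite horizon | $p\ge1$ | $e^{B/p}$ |

*Table 2: Admissible pairs. In row 1, the choice $p=\max\{2,1+2B/\kappa\}$ gives $\Gamma\le2$.*

In the finite-horizon setting, read $\gamma=1$ below and let the kernels depend on time.

**Proposition 1 (Nominal transfer).** *Let $(p,\Gamma)$ be admissible. Let $\sigma$ be a deterministic non-stationary policy, and let $v_0,\dots,v_t$ take values in $[0,V_{\max}]$ and satisfy*
$$\gamma\rho_{s,\sigma_i(s)}(v_{i+1})\le v_i(s)\qquad\text{for all }s\text{ and }i<t.\tag{2}$$
*Let $w_i$ be the weight of Lemma 1 for $v_{i+1}$ at $(s_i,\sigma_i(s_i))$, evaluated at $s_{i+1}$. Put $L_t=\prod_{i<t}w_i$. Then, for every $Z\ge0$,*
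$$\gamma^t\,\mathbb E^\sigma[L_tZ\mid s_0]\le A_t\big(\gamma^t\,\mathbb E^\sigma[Z^p\mid s_0]\big)^{1/p},$$
*where both expectations are nominal. In the finite-horizon setting, $A_t=\Gamma$. In the discounted setting, $A_t=\Gamma(1-(1-\gamma)/\Gamma)^{t/2}$, so $\sum_tA_t\le2\Gamma^2/(1-\gamma)$.*

Both results are proved in Appendix C.

### 2.2 Robust φ-Regularized Fitted Q-Iteration

Let $\mathcal F$ and $\mathcal G$ be finite classes of functions from state-action pairs to $[0,V_{\max}]$. Put
$$y_{f,g}(s,a,s')=g(s,a)-\lambda\varphi^*\big((g(s,a)-V_f(s'))/\lambda\big).$$
On a dataset $\mathcal D$, the two-step backup is
$$\hat g\in\arg\max_{g\in\mathcal G}\sum_{\mathcal D}y_{f,g},\qquad \widehat{\mathcal T}_{\mathcal D}f\in\arg\min_{Q\in\mathcal F}\sum_{\mathcal D}(Q-r-\gamma y_{f,\hat g})^2.\tag{3}$$

> **Algorithm 1 (RPQ, from PWM).** Choose $Q_0\in\mathcal F$. For $k=0,\dots,K-1$, set $Q_{k+1}=\widehat{\mathcal T}_{\mathcal D}Q_k$. Output the greedy policy $\pi_K$ of $Q_K$.

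### 2.3 Performance Guarantee: Suboptimality

**Assumption 2 (Nominal concentrability).** $\gamma^td_t^\sigma\le C\mu$ for every $t$ and every deterministic non-stationary policy $\sigma$.

The usual bound $d_t^\sigma\le C\mu$ implies this assumption. Let $C_{\rm rob}$ be the corresponding constant when we also range over non-stationary kernels with $D_\varphi(P_{s,a},P^o_{s,a})\le B$. PWM's proof applies their concentrability assumption to these time-$t$ laws, so $C_{\rm rob}$ is at most the quantity they call $\sqrt C$.

**Assumption 3 (Approximate completeness and dual realizability).** For every $f\in\mathcal F$,
$$\min_{Q\in\mathcal F}\|Q-\mathcal Tf\|_{2,\mu}^2\le\varepsilon_{\mathcal F},\qquad \min_{g\in\mathcal G}\mathbb E_{\mu,P^o}[\rho_{s,a}(V_f)-y_{f,g}]\le\varepsilon_{\mathcal G}.$$

We call the classes *exact* if $\mathcal F$ contains every $\mathcal Tf$ and $\mathcal G$ contains a pointwise dual maximizer for every $f$. For a confidence parameter $\iota$, define
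$$\Delta(n)=\frac{\varepsilon_{\mathcal F}}{V_{\max}^2}+\frac{W\varepsilon_{\mathcal G}}{V_{\max}}+W^2\cdot\begin{cases}\iota/n&\text{for }\chi^2\text{ and KL},\\ \sqrt{\iota/n}&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Let Assumptions 1 and 3 hold, and put $\iota=\log(4|\mathcal F|^2|\mathcal G|/\delta)$. With probability at least $1-\delta$, the following hold.*

*(a) Under Assumption 2, for every admissible $(p,\Gamma)$,*
$$V^*-V^{\pi_K}\le\frac{4\Gamma^2\gamma^K}{(1-\gamma)^2}+\frac{c\,\Gamma^4}{(1-\gamma)^3}\big(C\Delta(N)\big)^{1/p}.$$

*(b) For every $\lambda$, the same bound holds with $(C,p,\Gamma)$ replaced by $(C_{\rm rob},2,1)$.*

The proof is in Appendix D. With exact classes, part (a) gives the rate $\sqrt{C\iota/N}$ for $\chi^2$ when $\lambda>V_{\max}/3$, and for KL when $\lambda>2V_{\max}/3$. Both ranges include $\lambda=V_{\max}$, the value PWM use in their comparisons.

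## 3 Hybrid Robust φ-Regularized Reinforcement Learning

**Finite-Horizon RRMDP:** Kernels and rewards now depend on $h\in\{0,\dots,H-1\}$, and $\mathcal Tf_{h+1}=r_h+\rho_{h,s,a}(V_{f_{h+1}})$. Functions in $\mathcal F_h$ take values in $[0,H-h]$, and functions in $\mathcal G_h$ in $[0,H]$. We write $|\mathcal F|$ and $|\mathcal G|$ for the largest class sizes over $h$.

**Hybrid Data:** For each $h$, the learner has $K$ offline transitions drawn from $\mu_h$ and $P_h^o$, all independent. It then plays $K$ episodes in the nominal model.

### 3.1 Problem Conceptualization

The analysis of Song et al. (2023) splits suboptimality into Bellman errors along $\pi^*$ and Bellman errors along the learned policy. For general $\varphi$, the direct robust analogue measures both under adversarial kernels, from which we have no samples. Proposition 1 moves both terms to the nominal model.

**Proposition 2.** *Let $(p,\Gamma)$ be admissible, let $f\in\prod_h\mathcal F_h$ have greedy policy $\pi^f$, and put $\mathcal E_h^f=(f_h-\mathcal Tf_{h+1})/H$. Then*
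$$V^*-\mathbb E_{d_0}V_{f_0}\le\Gamma H\sum_h\|(-\mathcal E_h^f)_+\|_{p,d_h^{\pi^*}},\qquad \mathbb E_{d_0}V_{f_0}-V^{\pi^f}\le\Gamma H\sum_h\|(\mathcal E_h^f)_+\|_{p,d_h^{\pi^f}}.$$

### 3.2 Hybrid Robust Regularized Q-Iteration

The algorithm is PWM's HyTQ with the general backup (3), taken with $\gamma=1$.

> **Algorithm 2.** Initialize $\mathcal D_h$ with the offline data. For $k=1,\dots,K$:
> 1. Set $Q_H^k=0$ and $Q_h^k=\widehat{\mathcal T}_{\mathcal D_h}Q_{h+1}^k$ for $h=H-1,\dots,0$.
> 2. Run the greedy policy $\pi_k$ of $Q^k$ for one nominal episode.
> 3. For each $h$, add the step-$h$ transition to $\mathcal D_h$.

### 3.3 Cumulative Suboptimality Guarantee

Fix a moment order $\ell\in\{1,2\}$. Below, $f$ and $f'$ range over $\prod_h\mathcal F_h$.

**Assumption 4 (Transfer coefficient).** $\sum_h\mathbb E_{d_h^{\pi^*}}(-\mathcal E_h^f)_+^\ell\le C^*\sum_h\mathbb E_{\mu_h}|\mathcal E_h^f|^\ell$ for all $f$.

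**Assumption 5 (Function classes).** At each step $h$, Assumption 3 holds for inputs in $\mathcal F_{h+1}$ and the classes $\mathcal F_h,\mathcal G_h$, under every mixture of $\mu_h$ and nominal occupancies $d_h^\pi$.

**Assumption 6 (Bilinear model).** There are maps $X_h,\Theta_h$ into $\mathbb R^d$, with norms at most $1$ and $R\ge1$ respectively, such that $\mathbb E_{d_h^{\pi^{f'}}}(\mathcal E_h^f)_+^\ell=|\langle X_h(f'),\Theta_h(f)\rangle|$ for all $f,f'$.

All distributions in these assumptions are nominal. The case $\ell=1$ is the counterpart of PWM's assumptions, with one bilinear form for the whole residual. For either $\ell$, one may take $C^*=\max_h\|d_h^{\pi^*}/\mu_h\|_\infty$. Assumption 6 holds for either $\ell$ when the occupancies have a bounded rank-$d$ factorization $d_h^{\pi^f}(s,a)=\langle X_h(f),\psi_h(s,a)\rangle$: take $\Theta_h(f)=\sum_{s,a}\psi_h(s,a)(\mathcal E_h^f(s,a))_+^\ell$.

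**Theorem 2.** *Let Assumptions 1 and 4–6 hold, and let $(p,\Gamma)$ be admissible with $p\ge\ell$. Put $\iota=\log(4HK|\mathcal F|^2|\mathcal G|/\delta)$ and $D=d\log(1+4K^3R^2)$. With probability at least $1-\delta$,*
$$\sum_{k=1}^K(V^*-V^{\pi_k})\le c\,\Gamma H^2K\Big[\big(C^*+D\log(eK)\big)\,\Delta(K)^{\ell/2}\Big]^{1/p}.$$

Proposition 2 and Theorem 2 are proved in Appendix E. With exact classes, the theorem specializes as follows.

- For $\chi^2$ with $\ell=2$ and $B<4$, the bound is $\widetilde O\big(H^2\sqrt{(C^*+d)K\iota}\,/(4-B)\big)$.
- For $\chi^2$ with $\ell=2$ and $B\ge4$, it is of order $H^2K^{1-1/p}$ for every $p>B/2$.
- For KL with $\ell=2$ and any $\lambda$, it is $\widetilde O\big(e^{3B/2}H^2\sqrt{(C^*+d)K\iota}\big)$. Taking $p=\ell=1$ also gives order $\sqrt K$.

If we give up oracle efficiency, the offline data are unnecessary.

**Corollary 1.** *For $\chi^2$ or KL, suppose the classes are exact, $d_0$ is known, and Assumption 6 holds with $\ell=2$. Then an optimistic algorithm using only online episodes satisfies the bound of Theorem 2 with $C^*=0$, with probability at least $1-2\delta$.*

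## 4 Theoretical Discussions and Final Remarks

**Proof Ideas:** Let $q$ be conjugate to $p$. We find a positive increasing function $U$ with $\mathbb E[w^qU(Y)]\le U(\rho(Y))$. In the finite-horizon setting, $L_t^qU(v_t(s_t))$ is then a nominal supermartingale. This argument needs condition (2), which fitted functions need not satisfy. We therefore telescope the error so that each term involves only exact backups of one fitted function.

**Optimality of the Exponents:** A learner with budget $N$ receives $N$ offline samples in the discounted setting. In the finite-horizon setting, it receives $N$ offline samples per step and $N$ adaptive episodes.

**Theorem 3.** *In each case below there are two instances, with two actions and common exact classes of size at most two (per step), such that every learner with budget $N\ge2$ has the stated expected suboptimality on one of them. The constants $c_0,c_1>0$ depend only on the fixed parameters.*

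*(a) ($\chi^2$, finite horizon.) Fix $B>2$ and $1<p_0<B/2$. If $H\ge c_1\log N$, the suboptimality is at least $c_0HN^{-1/p_0}$. Here $C^*\le2$ and $d,R^2\le8$.*

*(b) ($\chi^2$, discounted.) Fix $B>2$ and $1<p_0<B-1$. For every $\gamma$ sufficiently close to $1$ and every $N$, the suboptimality is at least $c_0V_{\max}N^{-1/p_0}$. Here $C\le12/(1-\gamma)$.*

*(c) (Flat divergences.) Fix $B>0$ and $\varphi(t)=|t-1|^k$ with $k>2$. If $H\ge c_1$ and $N\le\exp(c_0H^{1-2/k})$, the suboptimality is at least $H/32$. Here $C^*\le2$ and $d,R^2=O(H)$.*

The proof is in Appendix F. The usual two-armed Bernoulli instance also rules out rates faster than $N^{-1/2}$. Indeed, arms paying $y\le2\lambda$ with probabilities $\frac12\pm\epsilon$ have equal variances, so their $\chi^2$-robust values differ by $2\epsilon y$.

Part (a) needs only a logarithmic horizon, so polynomial factors in $H$ cannot hide its rate. Thus, for fixed $B$ and $\ell=2$, the supremum of achievable exponents $a$ in bounds of the form $\mathrm{poly}(H,C^*,D,\iota)K^{1-a}$ is exactly
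$$\min\{1/2,\ 2\lambda/H\}.$$
Likewise, part (b) shows that the condition $p>B-1$ in Theorem 1(a) cannot be lowered uniformly in $\gamma$.

**Comparison of Coverage Conditions:** Suppose $d_0$ and every nominal transition are uniform on $S\ge B+1$ states. Uniform data give $C=|\mathcal A|$. The $\chi^2$ ball of radius $B$, however, contains a law placing mass $(1+\sqrt{B(S-1)})/S$ on any chosen state. Hence $C_{\rm rob}\ge\gamma\sqrt{B(S-1)}$ for *every* data distribution. PWM's bound is then vacuous until $N$ is of order $S$, whereas Theorem 1(a) does not depend on $S$.

Next, take $B=3$ in the construction for Theorem 3(a), with chain length proportional to $H$. The visitation ratio of He et al. (2025) is then $e^{\Omega(H)}$. Theorem 2 and Corollary 1 give $\widetilde O(H^2\sqrt K)$ on this instance.

**Limitations:** We prove sharpness only for the $\chi^2$ exponents, and we do not optimize the powers of $H$ or $1/(1-\gamma)$. The dual approximation error enters with a fractional power, whereas it is linear in PWM. TV with a fail state and small $\lambda$ lies outside Assumption 1; PWM treat that case.

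## 5 Conclusion

For regular divergences, nominal coverage suffices for model-free robust RL in both the offline and hybrid settings. The cost of robustness is governed by $V_{\max}/\lambda$. For $\chi^2$, this ratio changes the exponent of the learning rate beyond an explicit threshold. Finding the exact exponents for other divergences remains open.

# Supplementary Materials

## A Related Works

**Robust and risk-sensitive RL:** Ghosh et al. (2025) study online learning with function approximation for constrained divergence balls. In that model, the adversary may use the full radius at every step, so our budget argument does not apply. Lu et al. (2024), He et al. (2025) and Du et al. (2023) prove hardness by hiding a decision at a nominally rare state. We use the same device, with chains tuned to match our upper bounds. Recent work on OCE and entropic objectives includes Mortensen and Talebi (2026), Wang et al. (2026) and Bahrami et al. (2026).

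**Techniques:** Proposition 1 is a discrete relative of the reverse Hölder inequalities for exponentials of BMO martingales (Kazamaki, 1994). Its proof follows the special-function method of Burkholder (1984). A. Liu (2026) uses Hölder's inequality and a Rényi bound on path laws to obtain coverage when the *policy* is KL-regularized. Row 5 of Table 2 is the familiar telescoping behind the exponential Bellman equation (Fei et al., 2021). The linearization (1) appears in Xu et al. (2023), and our offline error propagation adapts Munos and Szepesvári (2008).

## B Useful Technical Results

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be adapted with $|Z_i|\le M$, and put $z=\sum_i\mathbb E_{i-1}Z_i$. Each of the following holds with probability at least $1-2e^{-\iota}$.*

*(i) $|\sum_iZ_i-z|\le M\sqrt{2n\iota}$.*

*(ii) If $\mathbb E_{i-1}Z_i^2\le M\,\mathbb E_{i-1}Z_i$ for all $i$, then $|\sum_iZ_i-z|\le z/2+2M\iota$.*

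*Proof.* Part (i) is the Azuma–Hoeffding inequality. For martingale differences $X_i\le1/t$, Freedman's inequality (Agarwal et al., 2014, Lemma 9) gives $\sum_iX_i\le t\sum_i\mathbb E_{i-1}X_i^2+\iota/t$ with probability at least $1-e^{-\iota}$. Apply it to $\pm(Z_i-\mathbb E_{i-1}Z_i)$ with $t=1/(2M)$. ∎

Suppose (ii) holds simultaneously for a finite family of losses. Applying it to the empirical minimizer and to the best member shows that the minimizer's value $\hat z$ satisfies
$$\hat z\le3\min z+8M\iota.\tag{4}$$

The next lemma is an $\ell_1$ eluder argument (Russo and Van Roy, 2013; Q. Liu et al., 2022).

**Lemma 3.** *Let $X_k,\Theta_k\in\mathbb R^d$ have norms at most $1$ and $R$. Suppose $m_{\tau k}=|\langle X_\tau,\Theta_k\rangle|\le1$ and $\sum_{\tau<k}m_{\tau k}\le\beta$ for all $k\le K$, where $\beta>0$. Then $\sum_km_{kk}\le1+D(1+2\beta\log K)$.*

*Proof.* Fix $\alpha\in[1/K,1]$ and take $\lceil2\beta/\alpha\rceil$ bins. Process the indices with $m_{kk}>\alpha$ in increasing order. Put each such $k$ in a bin whose current members satisfy $\sum_\tau m_{\tau k}\le\alpha/2$. Such a bin exists by averaging.

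For that bin, put $\Sigma=\frac{\alpha^2}{4R^2}I+\sum_\tau X_\tau X_\tau^\top$. Then $\|\Theta_k\|_\Sigma^2\le\alpha^2/2$, so Cauchy–Schwarz gives $\|X_k\|_{\Sigma^{-1}}^2\ge2$. Inserting $k$ therefore at least triples $\det\Sigma$. A bin with $n$ members satisfies $3^n\le(1+4KR^2/\alpha^2)^d$, so $n\le D$.

Thus at most $D(1+2\beta/\alpha)$ indices have $m_{kk}>\alpha$. Integrate over $\alpha\in[1/K,1]$. The levels below $1/K$ contribute at most $1$. ∎

## C Useful Foundational Results

**Proof of Lemma 1.** The function $\varphi^*$ is convex and nondecreasing, with $\varphi^*(0)=0$ and $\varphi^*(x)\ge x$. It is finite on a neighborhood of $(-\infty,B]$. Hence the concave function $\eta\mapsto\mathbb Ey_\eta$ has nonnegative left derivative at $0$ and nonpositive right derivative at $V_{\max}$. It has a maximizer $\eta^*\in[0,V_{\max}]$.

At $(\eta^*-Y)/\lambda$, the left derivative of $\varphi^*$ has mean at most $1$, and the right derivative has mean at least $1$. A fixed convex combination $w$ of them has mean $1$. It lies in $[0,W]$ and is nonincreasing in $Y$.

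The Fenchel–Young inequality gives $\mathbb E[w'Y+\lambda\varphi(w')]\ge\mathbb Ey_\eta$ for every feasible $w'$ and every $\eta$, with equality at $(w,\eta^*)$. Finally, using $w$ as a candidate for $\rho(Y')$ gives (1). ∎

### C.1 Potential Functions

**Lemma 4.** *In rows 1–4 of Table 2, let $q=p/(p-1)$. There is an increasing $U:[0,V_{\max}]\to(0,\infty)$ with $U(V_{\max})/U(0)\le\Gamma$ such that, for all $Y\in[0,V_{\max}]$,*
$$\mathbb E[w^qU(Y)]\le U(\rho(Y)).\tag{5}$$
*In rows 1–3, $U$ is affine.*

*Proof.* Put $\theta=q-1=1/(p-1)\le1$. Write $\widetilde{\mathbb E}[\cdot]=\mathbb E[w\,\cdot]$, $\xi=w-1$, and $\chi=\mathbb E\xi^2=\widetilde{\mathbb E}\xi$. By concavity, $w^\theta\le1+\theta\xi$. Adding a constant to $Y$ adds the same constant to $\rho(Y)$ and leaves $w$ unchanged.

In rows 1–3, rescale so that $\lambda=1$ and shift $Y$ into $[b-B,b]$. It suffices to prove
$$\widetilde{\mathbb E}[w^\theta Y]\le\rho(Y),$$
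since the identity function has ratio $b/(b-B)$ on this interval.

*Row 1.* The weight is nonincreasing in $Y$. By Chebyshev's association inequality and $\theta b=\kappa$,
$$\widetilde{\mathbb E}[w^\theta Y]\le(1+\theta\chi)\widetilde{\mathbb E}Y\le\widetilde{\mathbb E}Y+\kappa\chi\le\widetilde{\mathbb E}Y+\mathbb E\varphi(w)=\rho(Y).$$

*Row 2.* For $\chi^2$, put $Z=Y/(2\lambda)$ and $u=\rho(Y)/(2\lambda)$. Since $(\varphi^*)'(x)=(1+x/2)_+$, there is $\eta$ such that
$$w=(1+\eta-Z)_+,\qquad\widetilde{\mathbb E}Z=\eta-\chi,\qquad u=\widetilde{\mathbb E}Z+\chi/2=\eta-\chi/2.\tag{6}$$
Here $Z\le(p+1)/2$, so $w\ge\eta-1/(2\theta)$ and $\widetilde{\mathbb E}\xi^2\ge(\eta-1/(2\theta))\chi$. On $\{w>0\}$ we have $Z=\eta-\xi$. Therefore
$$\widetilde{\mathbb E}[w^\theta Z]\le\widetilde{\mathbb E}[(1+\theta\xi)(\eta-\xi)]=\eta-\chi+\theta(\eta\chi-\widetilde{\mathbb E}\xi^2)\le\eta-\chi/2=u.$$

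*Row 3.* For KL, $w=e^x$ with $x=\rho(Y)-Y$. Put $\omega=\rho(Y)-1/\theta$. Since $b=1/\theta+1/2$, we have $\omega\le1/2$ and $x\ge\omega-1/2$. Define
$$G(x)=\rho(Y)-e^{\theta x}(\rho(Y)-x)+\theta\omega(1-e^{-x}).$$
Then $G(0)=0$ and $G'(x)=\theta e^{\theta x}[x-\omega(1-e^{-qx})]$. We check that the bracket has the sign of $x$.

- If $\omega\le0$, this is immediate.
- If $\omega>0$ and $x\ge0$, use $\omega(1-e^{-qx})\le\omega qx\le x$.
- If $\omega>0$ and $x=-z<0$, then $\omega\le\frac12-z$. The bracket is at most $-z+(\frac12-z)(e^{2z}-1)=\frac12[(1-2z)e^{2z}-1]\le0$.

Thus $G\ge0$ on $[\omega-1/2,\infty)$. Apply $\widetilde{\mathbb E}$ and use $\widetilde{\mathbb E}[1/w]=1$.

*Row 4.* Use the units of (6), shifted so that $Z\in[p-B/2,p]$. Note that $p=1/\theta+1$. Define
$$U(z)=\begin{cases}ze^{\theta z-1},&z\le1/\theta,\\ 2z-1/\theta,&z\ge1/\theta.\end{cases}$$
The second piece is the tangent at $1/\theta$ to the convex function $ze^{\theta z-1}$. Hence $U(z)\le ze^{\theta z-1}$ for all $z\ge0$. Also $U(p)=p+1$ and $U(z)\ge z/e$, which gives the stated $\Gamma$. We must show that $\widetilde{\mathbb E}[w^\theta U(Z)]\le U(u)$.

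First suppose $u\le1/\theta$. We have $w\le e^{\eta-Z}$, so $w^\theta U(Z)\le Ze^{\theta\eta-1}$. By (6) and $\theta u\le1$,
$$\widetilde{\mathbb E}[w^\theta U(Z)]\le(u-\chi/2)e^{\theta\chi/2}e^{\theta u-1}\le(1-\theta\chi/2)e^{\theta\chi/2}U(u)\le U(u).$$

Now suppose $u>1/\theta$, and put $\omega=\eta-1/\theta>0$. Since $Z\le1/\theta+1$, the weight is never truncated: $w=1+\eta-Z\ge\omega$. We claim that, pointwise,
$$w^\theta U(Z)\le Z+\omega+2\theta\omega(1-1/w).\tag{7}$$

If $Z\le1/\theta$, then $w\ge1+\omega$. The function $we^{-w}$ decreases on $[1,\infty)$, so
$$w^\theta U(Z)=Z(we^{1+\omega-w})^\theta\le Z(1+\omega)^\theta\le Z+\omega.$$
The last term of (7) is nonnegative in this case, so (7) holds.

If $Z\ge1/\theta$, then $Z=1/\theta+\omega-\xi$, and
$$w^\theta U(Z)\le(1+\theta\xi)\big(1/\theta+2(\omega-\xi)\big)=Z+\omega+2\theta\xi(\omega-\xi).$$
Here (7) follows from $\omega(1-1/w)-\xi(\omega-\xi)=\xi^2(1-\omega/w)\ge0$.

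Since $w>0$, we have $\widetilde{\mathbb E}[1/w]=1$. Applying $\widetilde{\mathbb E}$ to (7) gives the upper bound $\eta-\chi+\omega=2u-1/\theta=U(u)$. ∎

### C.2 Proof of Proposition 1

By Hölder's inequality, it suffices to show $(\gamma^t\mathbb E[L_t^q\mid s_0])^{1/q}\le A_t$, with the supremum norm when $p=1$.

In the finite-horizon setting of rows 1–4, (5), (2) and monotonicity give
$$\mathbb E[w_i^qU(v_{i+1}(s_{i+1}))\mid s_0,\dots,s_i]\le U(v_i(s_i)).$$
Iterating yields $U(0)\,\mathbb E[L_t^q\mid s_0]\le U(V_{\max})$, so $\mathbb E[L_t^q\mid s_0]\le\Gamma$.

In the discounted setting, normalize $U(y)=U(0)+y$. By (2),
$$\gamma U(\rho(v_{i+1}))\le U(v_i(s_i))-(1-\gamma)U(0)\le\Big(1-\frac{1-\gamma}\Gamma\Big)U(v_i(s_i)).$$
Iterating with (5) gives $\gamma^t\mathbb E[L_t^q\mid s_0]\le\Gamma(1-(1-\gamma)/\Gamma)^t$. Take the $q$-th root and use $1\le q\le2$. The bound on $\sum_tA_t$ follows from $1-\sqrt{1-x}\ge x/2$.

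In row 5, (2) gives $w_i\le\exp((v_i(s_i)-v_{i+1}(s_{i+1}))/\lambda)$, so $L_t\le e^B$. Since $\mathbb E[L_t\mid s_0]=1$, its $q$-norm is at most $e^{B/p}$. ∎

### C.3 Error of the Fitted Backup

We need squared-error control of the dual step. Boundedness alone does not give a fast rate for this step, so we verify a variance condition directly.

**Proposition 3.** *Let $\mathcal D$ consist of $n$ adapted nominal transitions, where $(s_i,a_i)$ has conditional law $\nu_i$. Suppose Assumption 1 holds and Assumption 3 holds under $\bar\nu=\frac1n\sum_i\nu_i$. With probability at least $1-4|\mathcal F|^2|\mathcal G|e^{-\iota}$,*
$$\|\widehat{\mathcal T}_{\mathcal D}f-\mathcal Tf\|_{2,\bar\nu}^2\le cV_{\max}^2\Delta(n)\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Abbreviate $V=V_{\max}$. For $x\le B$ we have $x\le\varphi^*(x)\le Wx_+$. Hence $y_{f,g}$, the regression targets, and all members of $\mathcal F$ lie in $[-(W-1)V,V]$, an interval of length $WV$.

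*Step 1: variance condition for $\chi^2$ and KL.* Fix $(s,a)$ and $Y=V_f(s')$. For $\eta\in[0,V]$, put $Z=y_{\eta^*}-y_\eta$ and $x=|\eta-\eta^*|$. We claim that
$$\mathbb EZ^2\le32WV\,\mathbb EZ.\tag{8}$$

Let $w_t=(\varphi^*)'((t-Y)/\lambda)$ and $m(t)=\mathbb Ew_t$. Then $\partial_ty_t=1-w_t$ and $m(\eta^*)=1$. For KL, $m'=m/\lambda$. For $\chi^2$, almost everywhere on $[0,V]$,
$$m'=\frac{\Pr(w_t>0)}{2\lambda}\ge\frac m{2\lambda W}=\frac m{2\lambda+V}.$$
In both cases,
$$|m(t)-1|\ge1-e^{-|t-\eta^*|/(2\lambda+V)}\ge\frac{|t-\eta^*|}{2(\lambda+V)}.$$
Integrating between $\eta$ and $\eta^*$ gives $\mathbb EZ=\int|m-1|\ge x^2/(4(\lambda+V))$.

If $B\le1$, then $|1-w_t|\le2B$, so $\mathbb EZ^2\le4B^2x^2\le32V\,\mathbb EZ$.

If $B\ge1$, use $\mathbb E(1-w_t)^2\le1+Wm\le2W+W|m-1|$. By Cauchy–Schwarz, $\mathbb EZ^2\le2Wx^2+Wx\,\mathbb EZ\le17WV\,\mathbb EZ$. This proves (8).

*Step 2: dual error.* Let $J_g(s,a)=\rho_{s,a}(V_f)-\mathbb E[y_{f,g}\mid s,a]\in[0,WV]$. Apply Lemma 2 to $y_{\eta^*}-y_{f,g}$ for every $(f,g)$. For $\chi^2$ and KL, (8) and (4) give
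$$\mathbb E_{\bar\nu}J_{\hat g}\le3\varepsilon_{\mathcal G}+256WV\iota/n.$$
For other divergences, Lemma 2(i) gives $\mathbb E_{\bar\nu}J_{\hat g}\le\varepsilon_{\mathcal G}+2WV\sqrt{2\iota/n}$. In both cases,
$$\|J_{\hat g}\|_{2,\bar\nu}^2\le WV\,\mathbb E_{\bar\nu}J_{\hat g}\le cV^2\Delta(n).$$

*Step 3: regression error.* The target $y=r+\gamma y_{f,g}$ has conditional mean $\mathcal T_gf:=\mathcal Tf-\gamma J_g$. The excess loss $Z=(Q-y)^2-(\mathcal T_gf-y)^2$ satisfies
$$|Z|\le W^2V^2,\qquad\mathbb E[Z\mid s,a]=(Q-\mathcal T_gf)^2,\qquad\mathbb E[Z^2\mid s,a]\le4W^2V^2\,\mathbb E[Z\mid s,a].$$
Apply Lemma 2(ii) for every $(f,g,Q)$. By (4),
$$\|\widehat{\mathcal T}_{\mathcal D}f-\mathcal T_{\hat g}f\|_{2,\bar\nu}^2\le6\varepsilon_{\mathcal F}+6\|J_{\hat g}\|_{2,\bar\nu}^2+32W^2V^2\iota/n.$$
The triangle inequality finishes the proof when $\iota\le n$, and the claim is trivial otherwise. We used at most $2|\mathcal F|^2|\mathcal G|$ events from Lemma 2. ∎

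## D Offline Robust φ-Regularized RL Results

**Proof of Theorem 1.** For a state-action function $Z$, define the seminorm
$$\|Z\|_\star=\sup_{\sigma,t}\big(\gamma^t\mathbb E_{d_t^\sigma}|Z|^p\big)^{1/p},$$
where $\sigma$ ranges over deterministic non-stationary policies. Then $\|Z\|_\star\le\|Z\|_\infty$ and $\|Z\|_\star\le C^{1/p}\|Z\|_{p,\mu}$. Put $A=\sum_tA_t\le2\Gamma^2/(1-\gamma)$.

*Step 1: stability of exact backups.* For $Q,Q'$ with values in $[0,V_{\max}]$, we claim that
$$\|\mathcal T^jQ-\mathcal T^jQ'\|_\star\le2A_j\|Q-Q'\|_\star.\tag{9}$$
The case $j=0$ is trivial. For $j\ge1$, fix an action $a$ and let $\sigma_0\equiv a$. For $1\le i\le j$, let $\sigma_i$ be greedy for $\mathcal T^{j-i}Q$. Put $v_i=V_{\mathcal T^{j-i}Q'}$. Rewards are nonnegative, so (2) holds.

Apply (1) repeatedly, together with $V_f(s)-V_{f'}(s)\le(f-f')(s,\pi^f(s))$, and then Proposition 1:
$$(\mathcal T^jQ-\mathcal T^jQ')(s,a)\le\gamma^j\mathbb E^\sigma\big[L_j|Q-Q'|(s_j,a_j)\mid s_0=s\big]\le A_j\Big(\gamma^j\mathbb E^\sigma\big[|Q-Q'|^p(s_j,a_j)\mid s_0=s\big]\Big)^{1/p}.$$
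Raise the positive part to the power $p$ and integrate against $\gamma^td_t^{\sigma'}$, for any $\sigma'$ and $t$. Following $\sigma'$ through time $t$ and then $\sigma_1,\dots,\sigma_j$ is again a deterministic non-stationary policy. Hence the positive part has seminorm at most $A_j\|Q-Q'\|_\star$. Exchanging $Q$ and $Q'$ proves (9).

*Step 2: error of the last iterate.* We have
$$Q_K-Q^*=(\mathcal T^KQ_0-Q^*)+\sum_{j=0}^{K-1}\big(\mathcal T^jQ_{K-j}-\mathcal T^j(\mathcal TQ_{K-j-1})\big).$$
The residuals $Q_{k+1}-\mathcal TQ_k$ are bounded by $V_{\max}$, and $p\ge2$. Proposition 3 therefore gives $\|Q_{k+1}-\mathcal TQ_k\|_{p,\mu}^p\le cV_{\max}^p\Delta(N)$ for all $k$. By (9),
$$\|Q_K-Q^*\|_\star\le\gamma^KV_{\max}+cAV_{\max}(C\Delta(N))^{1/p}.$$

*Step 3: error of the greedy policy.* Put $G(s)=V^*(s)-Q^*(s,\pi_K(s))\ge0$. Greediness gives
$$G(s)\le|Q^*-Q_K|(s,\pi^*(s))+|Q^*-Q_K|(s,\pi_K(s)).$$
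Take $\sigma=\pi_K$ and $v_i=V^{\pi_K}$, which satisfy (2). By (1),
$$(V^*-V^{\pi_K})(s)\le G(s)+\gamma\,\mathbb E[w\,(V^*-V^{\pi_K})(s')].$$
Iterate, apply Proposition 1, and average over $s_0$ using Jensen's inequality:
$$V^*-V^{\pi_K}\le\sum_t\gamma^t\mathbb E^{\pi_K}[L_tG(s_t)]\le2A\|Q_K-Q^*\|_\star.$$
Together with Step 2, this proves (a).

For (b), take $p=2$ and let the supremum defining $\|\cdot\|_\star$ also range over the kernels in the definition of $C_{\rm rob}$. Each weight used above defines such a kernel, because $\lambda\mathbb E\varphi(w)\le\rho(Y)\le V_{\max}$. Replace Proposition 1 by the Cauchy–Schwarz bound
$$\gamma^t\mathbb E[L_tZ]\le\gamma^{t/2}\big(\gamma^t\mathbb E[L_tZ^2]\big)^{1/2}.$$
Steps 1–3 then hold with $A_t=\gamma^{t/2}$ and $A\le2/(1-\gamma)$. ∎

## E Hybrid Robust φ-Regularized RL Results

**Proof of Proposition 2.** For the second inequality, take $\sigma=\pi^f$ and $v_h=V_h^{\pi^f}$, which satisfy (2). By (1),
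$$(V_{f_h}-v_h)(s)\le H\mathcal E_h^f(s,\pi_h^f(s))+\mathbb E[w_h(V_{f_{h+1}}-v_{h+1})].$$
Iterating gives $\mathbb E_{d_0}V_{f_0}-V^{\pi^f}\le H\sum_h\mathbb E^{\pi^f}[L_h(\mathcal E_h^f)_+]$. Apply Proposition 1 and Jensen's inequality.

For the first inequality, define $(\mathcal B_hv)(s)=r_h(s,\pi_h^*(s))+\rho_{h,s,\pi_h^*(s)}(v)$. Since $f_H=0$,
$$V_0^*-V_{f_0}=\sum_{j=0}^{H-1}\Big(\mathcal B_0\cdots\mathcal B_{j-1}(\mathcal B_jV_{f_{j+1}})-\mathcal B_0\cdots\mathcal B_{j-1}V_{f_j}\Big).$$
For the $j$-th term, take $\sigma=\pi^*$, $v_j=V_{f_j}$, and $v_i=\mathcal B_iv_{i+1}$ for $i<j$. These functions lie in $[0,H-i]$ and satisfy (2). By (1), the $d_0$-average of that term is at most
$$\mathbb E^{\pi^*}[L_j(\mathcal B_jV_{f_{j+1}}-V_{f_j})(s_j)]\le H\,\mathbb E^{\pi^*}[L_j(-\mathcal E_j^f)_+],$$
where we used $V_{f_j}(s)\ge f_j(s,\pi_j^*(s))$. Apply Proposition 1 and Jensen's inequality to each term. ∎

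**Proof of Theorem 2.** Write $\mathcal E_h^k=\mathcal E_h^{Q^k}\in[-1,1]$ and $\Delta=\Delta(K)\ge1/K$. At iteration $k$, each dataset has between $K$ and $2K$ samples. Given the offline data and earlier episodes, the step-$h$ pair of episode $\tau$ has law $d_h^{\pi_\tau}$. Proposition 3 and a union bound over $(h,k)$ give
$$K\|\mathcal E_h^k\|_{2,\mu_h}^2+\sum_{\tau<k}\|\mathcal E_h^k\|_{2,d_h^{\pi_\tau}}^2\le cK\Delta.\tag{10}$$
Using Cauchy–Schwarz when $\ell=1$, we obtain
$$\mathbb E_{\mu_h}|\mathcal E_h^k|^\ell\le c\Delta^{\ell/2},\qquad\sum_{\tau<k}\mathbb E_{d_h^{\pi_\tau}}(\mathcal E_h^k)_+^\ell\le cK\Delta^{\ell/2}.$$
The first bound and Assumption 4 give
$$\frac1{KH}\sum_{k,h}\mathbb E_{d_h^{\pi^*}}(-\mathcal E_h^k)_+^\ell\le cC^*\Delta^{\ell/2}.$$
The second bound, Assumption 6 and Lemma 3 give
$$\frac1{KH}\sum_{k,h}\mathbb E_{d_h^{\pi_k}}(\mathcal E_h^k)_+^\ell\le cD\log(eK)\Delta^{\ell/2}.$$
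Since $p\ge\ell$ and $|\mathcal E_h^k|\le1$, these bounds also hold with $p$-th powers on the left. Sum Proposition 2 over $k$ and apply Jensen's inequality to $x\mapsto x^{1/p}$. ∎

**Proof of Corollary 1.** We use global optimism as in Jin et al. (2021). In episode $k$, let $\mathcal D_h$ contain only the earlier online samples. Retain all $f\in\prod_h\mathcal F_h$ such that
$$\sum_{\mathcal D_h}(f_h-\widehat{\mathcal T}_{\mathcal D_h}f_{h+1})^2\le c'H^2W^2\iota\qquad\text{for every }h,$$
where $c'$ is a sufficiently large constant. Let $Q^k$ maximize $\mathbb E_{d_0}V_{f_0}$ over this set, and play its greedy policy.

Apply Lemma 2(ii) to $(f_h-f_h')^2$ with $M=H^2$, for all pairs in $\mathcal F_h$ and all $(h,k)$. Empirical sums and sums of conditional means then agree up to a factor $2$ and an additive $cH^2\iota$. Proposition 3 gives, for all $f$,
$$\sum_{\tau<k}\|\widehat{\mathcal T}_{\mathcal D_h}f_{h+1}-\mathcal Tf_{h+1}\|_{2,d_h^{\pi_\tau}}^2\le cH^2W^2\iota.$$
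These events hold together with probability at least $1-2\delta$.

By exactness, $Q^*\in\prod_h\mathcal F_h$, and the preceding facts show that it is retained. Hence $V^*\le\mathbb E_{d_0}V_{Q_0^k}$. By the triangle inequality, $Q^k$ also satisfies (10) without its offline term. Finish as in Theorem 2, using only the second inequality of Proposition 2. ∎

## F Lower Bounds

**Proof of Theorem 3.** The three constructions share one structure. Actions matter only at a decision state $z$, where one action is right and the other leads to a zero-reward absorbing state. The two instances exchange these actions, so they have the same $V^*$.

Let $\mathcal F$ contain the two optimal action-value functions, and let $\mathcal G$ contain the two optimal dual functions. Both members of $\mathcal F$ have $V_f=V^*$, so the classes are exact in both instances.

In the finite-horizon cases, let $\mu_h$ be the occupancy of the uniform policy. It is the same in both instances and gives $C^*\le2$. Assumption 6 holds with $d=R^2$ equal to the largest number of state-action pairs in a layer.

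The data have the same law in both instances until a transition from $z$ is observed. Suppose this happens with probability at most $1/2$. Then, in one instance, the output policy chooses wrongly on reaching $z$ with expected probability at least $1/4$. We bound its robust value from above by its penalized return under one specified adversarial kernel.

*(a)* Choose $b\in(p_0,B/2)$. Choose $\tau>0$ small enough that $u:=b-1-\tau>\tau$ and $(b-\tau)/(1+\tau)\ge p_0$. Put
$$\alpha=1-\tau/u,\qquad\zeta=\alpha/(1+\tau).$$
Let $n$ be the least integer with $\zeta^n\le1/(4N)$.

Measure values in units of $2\lambda$. There are three absorbing states with total rewards $0$, $u$ and $b$, paid only after step $n$. This is feasible when $2bH/B\le H-n-1$, which holds for $H\ge c_1\log N$.

The process starts at $x_0$ and follows a chain $x_0,\dots,x_n=z$. At $z$, the right action leads to the state of value $u$. For $h<n$, the transitions from $x_h$ are as follows.

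| Destination | Nominal probability | Adversarial weight |
|---|---|---|
| $x_{h+1}$ | $\zeta$ | $1+\tau$ |
| state of value $0$ | $(1-\alpha)/b$ | $b$ |
| state of value $b$ | the remainder | $0$ |

Suppose $x_{h+1}$ has value $u$. The weights have mean $1$ and the form (6) with $\eta=u+\tau$, so they are optimal. Moreover, $\chi=\alpha(1+\tau)+(1-\alpha)b-1=2\tau$. Thus $x_h$ has value $\eta-\chi/2=u$. By backward induction, every chain state has value $u$.

The state $z$ is reached with nominal probability $\zeta^n$ and adversarial probability $\alpha^n$. It is observed with probability at most $2N\zeta^n\le1/2$. Using $\log(1+\tau)\ge\tau/(1+\tau)$ and $\log(1/\alpha)\le\tau/(u-\tau)$,
$$\frac{\log(1/\zeta)}{\log(1/\alpha)}\ge1+\frac{u-\tau}{1+\tau}=\frac{b-\tau}{1+\tau}\ge p_0.$$
The expected suboptimality is therefore at least
$$\frac14\cdot2\lambda u\,\alpha^n\ge\frac{uH}{2B}\Big(\frac\zeta{4N}\Big)^{1/p_0}.$$

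*(b)* Measure values in units of $\lambda$, and put
$$\tau=\frac{(1-\gamma)(B-2)}{2-\gamma},\qquad u=\frac{\gamma(B-2)}{2-\gamma},\qquad\zeta=\frac\gamma{1+\tau}.$$
Then $u+2\tau=B-2$ and $\gamma(u+\tau)=u$. Let $n$ be the least integer with $\zeta^n\le1/N$.

Use absorbing states of values $0$, $u+\tau$ and $B$, and a zero-reward chain $x_0,\dots,x_n=z$ starting at $x_0$. At $z$, the right action leads to the state of value $u+\tau$, so $z$ has value $u$. Each earlier chain state advances with probability $1/(1+\tau)$ and otherwise moves to the state of value $B$.

If the next chain state has value $u$, the dual variable $B-2$ gives weights $1+\tau$ and $0$. They have mean $1$, so they are optimal, and $\rho=u+\tau$. By induction, every chain state has value $u$, and the adversary reaches $z$ with certainty.

Set $\mu(x_t,a)=(1-\gamma)\zeta^t/4$. These masses sum to at most $1/2$. Spread the remainder uniformly over the six absorbing state-action pairs. Since $\gamma^td_t^\sigma(x_t)=\zeta^t$, we have $C\le12/(1-\gamma)$. A transition from $z$ is observed with probability at most $N\zeta^n/2\le1/2$.

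As $\gamma\to1$, the ratio $\log\zeta/\log\gamma$ tends to $B-1>p_0$. For $\gamma$ close to $1$, the expected suboptimality is therefore at least
$$\tfrac14\lambda u\gamma^n\ge\tfrac14\lambda u(\zeta/N)^{1/p_0}\ge c_0V_{\max}N^{-1/p_0}.$$

*(c)* Put $n=\lfloor H/4\rfloor$ and $\epsilon=(B/(32n))^{1/k}$, with $H$ large enough that $\epsilon<1$ and $H\ge8$. For $n$ steps, the state is the running sum of independent fair signs. If the final sum is at least $n\epsilon/2$, the process moves to $z$. Otherwise it moves to a good absorbing state, which pays $H/2$ in total after step $n+1$. The right action at $z$ also leads to the good state, so $V^*=H/2$.

By Hoeffding's inequality, $z$ has nominal probability at most $e^{-n\epsilon^2/8}$. Let the adversary tilt each sign to have mean $\epsilon$. Its total penalty is $\lambda n\epsilon^k=H/32$. For large $H$, it reaches $z$ with probability at least $1-e^{-n\epsilon^2/8}\ge1/2$.

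If $N\le\frac14e^{n\epsilon^2/8}$, the expected suboptimality on one instance is at least
$$\frac H2\cdot\frac12\cdot\frac14-\frac H{32}=\frac H{32}.$$
Since $n\epsilon^2$ is of order $H^{1-2/k}$, the claim follows. ∎
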